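# The Exact Memory Cost of Backward Knowledge Transfer in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner performs backward transfer when later tasks improve its solutions to earlier ones. Joint training achieves this by keeping all the data. We determine how much must be kept, including the leading constant, for Gaussian classification tasks in dimension $p$ that share an unknown $k$-dimensional representation and supply $m$ examples each. Joint training reaches squared error $k/m$ on every task. In a wide high-dimensional regime, a one-pass learner can reach error $\epsilon$ on every task with $(1+o(1))(p^2k/m)\,\Phi(k/(m\epsilon))$ nats of memory and no fewer, where $\Phi$ is given by a scalar differential equation. For $\epsilon\gg k/m$ this is $p^2k^3/(4m^3\epsilon^2)$. Forward transfer needs only about $pk$ nats. The lower bound holds for all learners. It is matched by a polynomial-time learner that stores compressed early tasks and gradually shortens their codes.

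## 1 Introduction

A learner that observes related tasks should improve on all of them, including those it has already left behind (Lopez-Paz and Ranzato, 2017). Benavides-Prado and Riddle (2022) proposed a theory of forward and backward transfer with this aim. Their backward step returns to the full sample of the earlier task. They suggest that a practical learner may have to retain old data or partially converged models, and they leave the amount open.

The difficulty is one of timing. Early tasks arrive before the learner knows which features matter. By the time it knows, their samples are gone, and only what it chose to keep can be reinterpreted.

We solve this problem exactly for tasks with a shared linear representation. Let $M^*(\epsilon)$ be the least memory with which every task ends with error at most $\epsilon$. Let $\rho=k/(m\epsilon)$ be the efficiency demanded relative to joint training. Our main result, Theorem 5, is

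$$M^*(\epsilon)=(1+o(1))\,\frac{p^2k}{m}\,\Phi(\rho).$$

Here $\Phi(\rho)\sim\rho^2/4$ as $\rho\to0$, and $\Phi(\rho)\to\infty$ as $\rho\to1$. Backward transfer can therefore require memory nearly quadratic in the dimension, although the representation has only $pk$ weights. Both bounds rest on one principle: an old task benefits from each improvement of the representation in proportion to how much of its sample is still in memory at that moment.

We make three assumptions. First, the tasks and their examples are Gaussian. Second, each sample is seen once, and the learner is charged only for what it carries between tasks. Third, the guarantee must hold for each task, as in Ben-David and Borbely (2008) and Benavides-Prado and Riddle (2022). Nothing is assumed about the form of the learner, so the lower bound covers replay, regularisation, generative replay and network expansion alike.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 treats forward transfer. Section 5 gives matching bounds for backward transfer under any allocation of memory. Section 6 finds the best allocation and proves the main result. Section 7 discusses its consequences and limits.

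## 2 Previous Research

Baxter (2000) and Ben-David and Borbely (2008) bounded the error of related tasks learned jointly. Tripuraneni, Jin and Jordan (2021) gave rates for shared linear representations. Sequential versions were studied by Balcan, Blum and Vempala (2015), Cao, Liu and Vempala (2022), and Wang, Zhang and Vinayak (2025). Their learners may request extra examples when the current representation is inadequate, so a task need not wait for its successors. Ruvolo and Eaton (2013) improve old tasks by updating a shared basis under fixed task coefficients. Peng et al. (2026) bound the error of particular replay and regularisation methods on dependent tasks.

Knoblauch, Husain and Diethe (2020) and Chen, Papadimitriou and Peng (2022) proved memory requirements for continual learning. The latter construct hypothesis classes for which memory must grow linearly with the number of tasks. Each task there supplies unlimited examples, so the cost is that of preserving accuracy. In our setting no task is learnable alone, and the cost is that of gaining accuracy later.

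Brown, Bun and Smith (2022) proved streaming memory bounds for natural classification problems. Feldman, Kornowski and Lyu (2025) showed that recognising one Gaussian cluster from $m$ examples requires memorising about $p/m$ bits, a factor that also appears in our cost per task. Feldman, Lyu and Talwar (2026) gave related bounds for estimating means and principal components. To our knowledge, neither the order nor the constant of the memory needed for backward transfer was known.

Several of our tools are borrowed. The forward learner is a block power method (Mitliagkas, Caramanis and Jain, 2013; Hardt and Price, 2014), which we analyse with a sharp constant. The lower bound starts from the van Trees inequality (Gill and Levit, 1995), used under communication constraints by Barnes, Han and Özgür (2020). Our codes are successively refinable in the sense of Equitz and Cover (1991). They follow the greedy constructions of Venkataramanan, Sarkar and Tatikonda (2014) and No and Weissman (2016), with the unbiased rescaling of Vargaftik et al. (2021).

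## 3 Preliminaries and Definitions

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_{\mathcal E}$ for the orthogonal projector onto a subspace $\mathcal E$.

**Definition 1.** The *environment* draws a representation $U\in\mathbb R^{p\times k}$, $k\le p$, with independent $\mathcal N(0,1/p)$ entries. For each task $t=1,\dots,n$ it independently draws a *head* $a_t\sim\mathcal N(0,I_k/k)$ and sets $w_t=Ua_t$. Under the task distribution $P_t$, the label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(yw_t,I_p)$. The sample $S_t$ consists of $m$ independent examples from $P_t$.

**Definition 2.** A *continual learner* has a read-only random seed $\omega$, independent of the environment, and a constant initial state $Z_0$. Its state $Z_t$ is a measurable function of $(t,Z_{t-1},S_t,\omega)$. From $(Z_n,\omega)$ it outputs $\hat w_1,\dots,\hat w_n$. Its error on task $t$ is

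$$\mathrm{Er}_t=\mathbb E\|\hat w_t-w_t\|^2.$$

It has *memory* $M$ if each $Z_t$ takes at most $\exp(M+tk\log^3p)$ values. We write $M^*(\epsilon)$ for the infimum of $M\geq0$ over learners with $\max_t\mathrm{Er}_t\le\epsilon$.

The term $tk\log^3p$ gives free room for the heads of the tasks seen so far. The squared error is twice the Kullback–Leibler divergence between $P_t$ and the fitted distribution. The output $\hat w_t=0$ has error $1$.

We use the notation

$$\beta=\frac mk,\qquad q(\tau)=\frac{\tau}{1+\tau},\qquad v_t=\frac1{\sqrt m}\sum_{(x,y)\in S_t}yx=\sqrt m\,Ua_t+z_t.$$

The $z_t$ are independent standard Gaussian vectors. The labels and the centred vectors $yx-v_t/\sqrt m$ are independent of $U$ and of all $a_t,z_t$. We may therefore absorb them into the seed and regard $v_t$ as the learner's input.

**Definition 3.** Let $k,m,n,\epsilon$ depend on $p\to\infty$, and put $\rho=k/(m\epsilon)$. The parameters are *regular* if

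$$\limsup\rho<1,\qquad \epsilon\log p\to0,\qquad \frac{\rho^2p}{m\log^3p}\to\infty,\qquad \frac np\to\infty. \tag{1}$$

The third condition says that the memory in our main result exceeds $pk\log^3p$, so it is not dominated by storage of the representation. The fourth supplies enough tasks to learn $U$ accurately. The dimension $k$ may be fixed or growing.

We use three standard facts.

- **(G)** For a standard Gaussian $a\times b$ matrix with $a\ge b$, all singular values lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$. The least has expectation at least $\sqrt a-\sqrt b$ (Davidson and Szarek, 2001).
- **(R)** Suppose that, given $C$, the vector $V$ is standard Gaussian in a space of dimension $d$. If a function of $(C,Z)$ estimates $V$ with mean squared error $d(1-f)$, then $I(V;Z\mid C)\ge\frac d2\log\frac1{1-f}$. This is the Gaussian rate–distortion bound (Cover and Thomas, 2006), averaged over $C$ by convexity.
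- **(D)** Suppose a symmetric matrix has a gap $g$ after its $k$ largest eigenvalues. A symmetric perturbation of norm $e$ moves the projector onto its top $k$ eigenvectors by $O(e/g)$ in norm (Davis and Kahan, 1970).

Our learners clip stored numbers to $[-p^{30},p^{30}]$ and round them to multiples of $p^{-30}$, so each takes $O(\log p)$ nats. We account for this at the end of each analysis.

## 4 Forward Knowledge Transfer with Bounded Memory

Let $\bar U$ be an orthonormal basis of the column space of $U$. For a subspace $\mathcal E$, define $\eta(\mathcal E)\in[0,\infty]$ by

$$\lambda_{\min}(\bar U^\top\Pi_{\mathcal E}\bar U)=\frac1{1+\eta(\mathcal E)^2}.$$

If the columns of $Y\in\mathbb R^{p\times k}$ lie in $\mathcal E$ and $\bar U^\top Y$ is invertible, then

$$\eta(\mathcal E)\le\|(I-\bar U\bar U^\top)Y(\bar U^\top Y)^{-1}\|. \tag{2}$$

Indeed, for a unit vector $c$, the vector $Y(\bar U^\top Y)^{-1}c\in\mathcal E$ equals $\bar Uc$ plus an orthogonal vector no longer than the right side of (2).

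**Definition 4.** The *forward learner* has a warm-up length $N$ and reads an even number $n'$ of tasks. Put $r=16(k+\lceil8\log p\rceil)$ and $N'=\lfloor N/(\lceil\log p\rceil+1)\rfloor$. To *update* a subspace with orthonormal basis $Q$, it accumulates $\sum_tv_tv_t^\top Q$ over fresh tasks and takes the column space.

1. Within the first $N$ tasks, it starts from the span of $v_1,\dots,v_r$ and performs $\lceil\log p\rceil$ updates of $N'$ tasks each.
2. It performs one long update on tasks $N+1,\dots,n'/2$. Let $\hat{\mathcal E}_\ell$ be the column space after $\ell$ of these tasks.
3. It projects the remaining $n'/2$ vectors onto $\hat{\mathcal E}_{n'/2-N}$. It outputs the top $k$ eigenvectors $\hat U\in\mathbb R^{p\times k}$ of their second-moment matrix.

The state occupies $O(pr\log p)=O(pk\log^2p)$ nats.

**Theorem 1.** *Suppose that*

$$\beta\to\infty,\qquad m\log p\le p,\qquad \frac{N\beta^2}{p\log p}\to\infty,\qquad\frac N{k\log^2p}\to\infty, \tag{3}$$

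*and that $4N\le n'\le p^2$ and $n'/p\to\infty$. Condition on any $U$ with $\|U^\top U-I\|=o(1)$. For each $\ell\in[N,n'/2-N]$, with probability $1-O(p^{-3})$,*

$$\eta(\hat{\mathcal E}_\ell)\le(1+o(1))\sqrt{\frac p{\ell\beta}}+o(\beta^{-1/2}),\qquad \|\hat U\hat U^\top-\bar U\bar U^\top\|=o(\beta^{-1/2}). \tag{4}$$

*Proof.* We apply (G) with $u=\sqrt{8\log p}$, so each application fails with probability $O(p^{-4})$. Note that $r=o(p)$.

*Initial subspace.* Let $A\in\mathbb R^{r\times k}$ have the first $r$ heads as rows. The initial subspace contains the columns of

$$Y=m^{-1/2}[v_1\cdots v_r]A(A^\top A)^{-1}=U+\beta^{-1/2}G(kA^\top A)^{-1/2},$$

where $G$ is a standard Gaussian $p\times k$ matrix. By (G), $kA^\top A\succeq(r/4)I$, $\|\bar U^\top G\|\le\sqrt r$ and $\|G\|\le2\sqrt p$. So (2) gives $\eta^2=O(p/(\beta r))$.

*One update.* Let $\mathcal E$ be determined by earlier tasks, with $\eta=\eta(\mathcal E)$ satisfying

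$$\eta^2\le O(p/(\beta r))+\beta. \tag{5}$$

Update it on $\ell\ge N'$ tasks. Let $W$ be an orthonormal basis of the column space of $\Pi_{\mathcal E}\bar U$, and put $R=\bar U^\top W$. Then

$$\|R^{-1}\|^2=1+\eta^2,\qquad \|(I-\bar U\bar U^\top)WR^{-1}\|=\eta.$$

The covariance of $v_t$ is $\Gamma=I+\beta\bar U\Sigma\bar U^\top$, where $\|\Sigma-I\|=o(1)$. Put $C=W^\top\Gamma W=I+\beta R^\top\Sigma R$. The vectors $\xi_t=C^{-1/2}W^\top v_t$ are standard Gaussian. The residual $v_t-\Gamma WC^{-1/2}\xi_t$ is independent of $\xi_t$ and has some covariance $\Gamma_0\preceq\Gamma$.

Set $\Xi=\sum_t\xi_t\xi_t^\top$ and $H=C^{1/2}R^{-1}(I+\beta\Sigma)^{-1}$. The updated subspace contains the columns of

$$Y=\Big(\sum_tv_t\xi_t^\top\Big)\Xi^{-1}H=\bar U+(I-\bar U\bar U^\top)WR^{-1}(I+\beta\Sigma)^{-1}+\Gamma_0^{1/2}G\,\Xi^{-1/2}H,$$

for a new standard Gaussian $p\times k$ matrix $G$. Since $R^{-\top}CR^{-1}=R^{-\top}R^{-1}+\beta\Sigma$, we have

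$$\|H\|^2\le(1+o(1))(\beta+\eta^2)/\beta^2.$$

Also $\|(I-\bar U\bar U^\top)\Gamma_0^{1/2}\|\le1$, while $\bar U^\top\Gamma_0^{1/2}$ has rank at most $k$ and norm $O(\sqrt\beta)$. By (G),

$$\Xi\succeq(1-o(1))\ell I,\qquad\|G\|\le(1+o(1))\sqrt p,\qquad\|\bar U^\top\Gamma_0^{1/2}G\|=O(\sqrt{\beta r}).$$

With (3) and (5), these give $\|\bar U^\top Y-I\|^2=O(r/\ell+p/(\ell\beta^2))=o(1)$. By (2), the new value of $\eta$ satisfies

$$\eta_{\rm new}\le(1+o(1))\left(\frac\eta\beta+\sqrt{\frac{p(\beta+\eta^2)}{\ell\beta^2}}\right). \tag{6}$$

*Iteration.* Put $\kappa=N'\beta^2/p$, which tends to infinity. During the warm-up, (6) gives $\eta_{\rm new}^2\le\eta^2/3+3\beta/\kappa$ for large $p$. Thus (5) persists, and the warm-up ends with $\eta^2\le1+5\beta/\kappa=o(\beta)$. One more application of (6) proves the first part of (4).

For $\mathcal E=\hat{\mathcal E}_{n'/2-N}$ this yields $\eta(\mathcal E)=o(\beta^{-1/2})$. The covariance of $v_t$ restricted to $\mathcal E$ has $k$ eigenvalues equal to $(1+o(1))\beta$, and the others equal $1$. Its top eigenspace is the column space of $\Pi_{\mathcal E}\bar U$, whose projector is within $\eta(\mathcal E)$ of $\bar U\bar U^\top$. By (G), the sample covariance has error $O(\beta\sqrt{r/n'})$. By (D), the top projector moves by $O(\sqrt{r/n'})$. This is $o(\beta^{-1/2})$ because $r\beta=O(m\log p)=O(p)$.

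*Rounding.* Clipping has exponentially small probability, and rounding changes each stored matrix by at most $p^{-27}$ in norm. Each $Y$ above is a stored matrix times a matrix of norm at most $p$. The estimates are therefore unaffected, and each subspace still depends only on earlier tasks. ∎

Theorem 1 suggests measuring time in units of $p/\beta=pk/m$ tasks. At time $\tau$ after the warm-up, the learner has captured a fraction $q(\tau)$ of every direction of the representation.

**Corollary 1.** *Under the parameter conditions of Theorem 1, every task $t>n'$ can be learned with error $(1+o(1))k/m$ and memory $O(pk\log^2p)$.*

The proof is in Appendix A. Even a learner that knows $U$ has error $(1-o(1))k/m$. Joint training attains this error on every task, since it can treat any task as the last.

## 5 Backward Knowledge Transfer with Bounded Memory

Divide the stream into consecutive blocks $B_1,B_2,\dots$ of $N$ tasks. Each block lasts $\theta=N\beta/p$ units of time. For an integer $L\geq1$, put $q_j=q(j\theta)$ for $0\le j\le L$, and $q_{L+1}=1$.

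**Definition 5.** A *schedule* is an array $f=(f_{i,j})_{1\le i\le j\le L}$ with entries in $[0,1)$ that is non-increasing in $j$. Its *efficiency* on block $i$ and its *cost* are

$$J_i(f)=q_i+\sum_{j=i}^Lf_{i,j}(q_{j+1}-q_j),\qquad\mu(f)=\max_{j\le L}\ \frac\theta2\sum_{i\le j}\log\frac1{1-f_{i,j}}.$$

The number $f_{i,j}$ is the fraction of the variance of block $i$ that is still remembered after block $j$. The term $q_i$ is what block $i$ can use of the representation on arrival. The sum is what it gains by revisiting its stored data. We first show that every learner is bound by some schedule.

**Theorem 2.** *Let $N\ge2k$ and $LN\le n$. Consider any learner whose states $Z_N,Z_{2N},\dots,Z_{LN}$ each take at most $e^{M'}$ values. There is a schedule $f$ with*

$$\mu(f)\le\frac N{N-k}\cdot\frac{\beta M'}{p^2}$$

*such that, for every $i\le L$,*

$$\frac1N\sum_{t\in B_i}\mathrm{Er}_t\ge\frac{(1-\sqrt{k/p})^2}{\beta\,(J_i(f)+\Delta)},\qquad\Delta=\frac1\beta+\frac kN+3\theta\sqrt{\frac LN}. \tag{7}$$

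*Proof.* Let $A$ denote all the heads. Stack the vectors of block $i$ as rows, so that $X_i=\sqrt m\,A_iU^\top+G_i\in\mathbb R^{N\times p}$. Let $Q_i$ project $\mathbb R^N$ onto the column space of $A_i$, which has dimension $k$ almost surely. Put

$$Y_i=Q_iX_i,\qquad V_i=(I-Q_i)X_i=(I-Q_i)G_i.$$

Given $A$, the $V_i$ are independent standard Gaussians in spaces of dimension $d=(N-k)p$. They are independent of $\omega$, $U$ and all the $Y_j$. So $Y_i$ carries everything the block says about $U$, and $V_i$ carries nothing.

Define

$$\mathcal C_j=\sigma(\omega,A,Y_1,\dots,Y_j),\qquad\mathcal G_j=\mathcal C_j\vee\sigma(Z_{jN}),\qquad\hat V_{i,j}=\mathbb E[V_i\mid\mathcal G_j]\quad(i\le j).$$

The $\mathcal G_j$ need not increase with $j$, because old states are discarded. Set

$$\hat f_{i,j}=d^{-1}\,\mathbb E\big[\|\hat V_{i,j}\|_F^2\mid A\big],\qquad f_{i,j}=\mathbb E\hat f_{i,j}.$$

*Step 1: $f$ is a schedule of the stated cost.* Given $\mathcal C_j$, the state $Z_{jN}$ is a function of $V_1,\dots,V_j$. These are conditionally independent of $U$ and all later data. Hence

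$$\mathbb E[V_i\mid\mathcal G_j,U,(v_t)_{t>jN}]=\hat V_{i,j}. \tag{8}$$

The conditioning in (8) contains $\mathcal G_{j+1}$, so

$$\hat V_{i,j+1}=\mathbb E[\hat V_{i,j}\mid\mathcal G_{j+1}]. \tag{9}$$

By Jensen's inequality, $\hat f_{i,j}$ lies in $[0,1]$ and is non-increasing in $j$. Conditional independence of the $V_i$ and (R) give

$$M'\ge I(V_1,\dots,V_j;Z_{jN}\mid\mathcal C_j)\ge\sum_{i\le j}I(V_i;Z_{jN}\mid\mathcal C_j)\ge\frac d2\sum_{i\le j}\log\frac1{1-f_{i,j}}.$$

This is the bound on $\mu(f)$.

*Step 2: how much of $V_iU$ can be recovered.* Given $\mathcal C_j$, the rows of $U$ are independent Gaussians with common precision matrix

$$\Lambda_j=pI+m\sum_{i\le j}A_i^\top A_i.$$

Put $U_j=\mathbb E[U\mid\mathcal C_j]$ and $\hat q_j=1-(p/k)\operatorname{tr}\Lambda_j^{-1}$. For the last index, put $U_{L+1}=U$, $\Lambda_{L+1}^{-1}=0$ and $\hat q_{L+1}=1$.

Given $A$, the increment $U_{j+1}-U_j$ is independent of $\mathcal G_j$. Its rows are independent with law $\mathcal N(0,\Lambda_j^{-1}-\Lambda_{j+1}^{-1})$. Writing $\mathbb E_A$ for expectation given $A$, we obtain

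$$\mathbb E_A\|\hat V_{i,j}U_{j+1}\|_F^2=\mathbb E_A\|\hat V_{i,j}U_j\|_F^2+(N-k)k\,\hat f_{i,j}(\hat q_{j+1}-\hat q_j).$$

For $j<L$, the matrix $U_{j+1}$ is $\mathcal G_{j+1}$-measurable. So (9) gives

$$\mathbb E_A\|\hat V_{i,j+1}U_{j+1}\|_F^2\le\mathbb E_A\|\hat V_{i,j}U_{j+1}\|_F^2.$$

The recursion starts from $\mathbb E_A\|\hat V_{i,i}U_i\|_F^2\le\mathbb E_A\|V_iU_i\|_F^2=(N-k)k\hat q_i$. Therefore

$$\mathbb E_A\|\hat V_{i,L}U\|_F^2\le Nk\Big(\hat q_i+\sum_{j=i}^L\hat f_{i,j}(\hat q_{j+1}-\hat q_j)\Big). \tag{10}$$

Let $\hat\tau_j=(\beta/p)\sum_{t\le jN}\|a_t\|^2$. Applying concavity of $q$ to the eigenvalues of $\Lambda_j/p-I$ gives

$$\hat q_j\le q(\hat\tau_j)\le q_j+|\hat\tau_j-j\theta|.$$

The martingale $\hat\tau_j-j\theta$ has final variance $2L\theta^2/(Nk)$. By Doob's inequality, $\mathbb E\max_{j\le L}|\hat\tau_j-j\theta|\le3\theta\sqrt{L/N}$. Since $\hat f_{i,j}$ is non-increasing, the bracket in (10) is a convex combination of $\hat q_i,\dots,\hat q_{L+1}$. Replacing each $\hat q_j$ by its upper bound and averaging over $A$ yields

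$$\mathbb E\|\hat V_{i,L}U\|_F^2\le Nk\big(J_i(f)+3\theta\sqrt{L/N}\big). \tag{11}$$

*Step 3: from (11) to error.* We may assume the errors in block $i$ are finite. Let $\sigma$ be the least singular value of $U$, and let $U^+$ be its pseudoinverse. Put

$$\hat a_t=U^+\hat w_t,\qquad g_t=\sqrt m\,U^\top z_t-ka_t.$$

Given $U$, the centred Gaussian vector $g_t$ is uncorrelated with $v_t$. It is therefore conditionally independent of all the learner's inputs, and so of $\hat a_t$. Hence $\mathbb E[\langle\hat a_t-a_t,g_t\rangle\mid U]=k$.

Let $\mathcal G=\mathcal G_L\vee\sigma(U,(v_t)_{t>LN})$. The vector $\sigma(\hat a_t-a_t)$ is $\mathcal G$-measurable and has norm at most $\|\hat w_t-w_t\|$. By Cauchy–Schwarz,

$$(Nk\,\mathbb E\sigma)^2\le\Big(\sum_{t\in B_i}\mathrm{Er}_t\Big)\Big(\sum_{t\in B_i}\mathbb E\big\|\mathbb E[g_t\mid\mathcal G]\big\|^2\Big). \tag{12}$$

The matrix $Q_iG_i=Y_i-\sqrt mA_iU^\top$ is $\mathcal G$-measurable. By (8), $\mathbb E[G_i\mid\mathcal G]=Q_iG_i+\hat V_{i,L}$, and the two terms have orthogonal column spaces. Also $\mathbb E\langle a_t,U^\top z_t\rangle=0$ and $\mathbb E\|Q_iG_iU\|_F^2=k^2$. So the last factor in (12) equals

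$$Nk^2+mk^2+m\,\mathbb E\|\hat V_{i,L}U\|_F^2\le Nmk\,(J_i(f)+\Delta).$$

Finally, $\mathbb E\sigma\ge1-\sqrt{k/p}$ by (G). ∎

Theorem 2 places no limit on memory after task $LN$. Information lost early cannot be restored by any number of later tasks. A single block already gives an explicit bound.

**Corollary 2.** *Let $n\ge p\ge5$, $4k\le m\le p/\log^3p$ and $4pk\le M\le p^2k/m$. Every learner with memory $M$ satisfies*

$$\max_t\mathrm{Er}_t\ge\Big(20+52\,(m/k)^{3/2}\sqrt M/p\Big)^{-1}.$$

The proof is in Appendix A. In particular, if $m=O(k)$, even error $1/40$ requires $\Omega(p^2)$ memory.

We next show that every schedule can be realised. The learner needs a code that remains useful when its end is cut off.

**Lemma 1.** *Fix $\delta>0$ and let $p$ be large. Using the seed, any nonzero $v\in\mathbb R^p$ can be encoded as a sequence of symbols with the following properties.*

1. *For each level $\varphi\in(0,1)$ there is a reconstruction $v^{(\varphi)}$. It is determined by the number $\varphi\|v^{(\varphi)}\|\le\|v\|$ and a prefix of at most $(1+\delta)\frac p2\log\frac1{1-\varphi}+O(\log p)$ nats.*
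2. *Put $v^{(1)}=v$ and $v^{(0)}=0$. For any levels $\varphi_j\in[0,1]$ and mutually orthogonal vectors $c_j$, the variable $\sum_j\varphi_j\langle c_j,v^{(\varphi_j)}-v\rangle$ has mean zero and variance at most*

$$\frac{\|v\|^2}{p-1}\sum_j\varphi_j(1-\varphi_j)\|c_j\|^2.$$

The proof is in Appendix B.

**Definition 6.** The *backward learner* is given a schedule $f$ and a level $f_0\in[q_1,1)$. It splits the tasks into $L+5$ groups: the blocks $B_1,\dots,B_{L+3}$, the odd later tasks and the even later tasks. For each group, it runs a copy of the forward learner on the first $n'=2\lfloor\min(n/6,p^2/2)\rfloor$ tasks outside that group. Each task is handled by the copy that ignores its group.

For that copy, put $\mathcal E_0=\{0\}$, $\mathcal E_j=\hat{\mathcal E}_N+\hat{\mathcal E}_{2N}+\dots+\hat{\mathcal E}_{jN}$ for $1\le j\le L$, and $\mathcal E_{L+1}=\mathbb R^p$. For $j\le L$, the subspace $\mathcal E_j$ is known by the end of block $j+2$ and is kept. Let $\Pi_j=\Pi_{\mathcal E_{j+1}}-\Pi_{\mathcal E_j}$.

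Task $t$ is assigned levels $\varphi_0\ge\dots\ge\varphi_L$ and an efficiency $J=\sum_{j=0}^L\varphi_j(q_{j+1}-q_j)$ as follows.

| Position of task $t$ | Levels | $J$ |
|---|---|---|
| $B_1\cup B_2\cup B_3$ | $\varphi_j=f_0$ for all $j$ | $f_0$ |
| $B_{i+3}$, $1\le i\le L$ | $\varphi_j=1$ for $j<i$, and $\varphi_j=f_{i,j}$ for $j\ge i$ | $J_i(f)$ |
| Later | $\varphi_j=1$ for $j<L$, and $\varphi_L=0$ | $q_L$ |

The learner then takes three kinds of step.

1. When task $t$ arrives, it stores $\Pi_jv_t$ for each $j$ with $\varphi_j=1$. It also stores the code of $v_t$ at the largest remaining level, and the numbers $\varphi_j\|v_t^{(\varphi_j)}\|$.
2. At the end of block $j+3$, for $0\le j<L$, it visits each task with $\varphi_j<1$. It stores $\varphi_j\Pi_jv_t^{(\varphi_j)}$ and cuts the code back to level $\varphi_{j+1}$.
3. At the end of the stream it forms

$$u_t=\frac1{\sqrt m}\sum_{j=0}^L\varphi_j\Pi_jv_t^{(\varphi_j)},\qquad F=\sum_{j=0}^L\varphi_j\Pi_j,\qquad K=\hat U^\top F\hat U.$$

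It outputs $\hat w_t=\hat UK^{-1}\hat U^\top u_t$ if $K\succeq(J/2)I$, and $\hat w_t=0$ otherwise. The projections in steps 1 and 2 are stored by their coordinates in the range of $\Pi_j$, which has dimension at most $r$.

**Theorem 3.** *Fix $L$ and $\delta>0$. Assume (3), $\theta=O(1)$ and $n/p\to\infty$. The backward learner satisfies $\mathrm{Er}_t\le(1+o(1))/(\beta J)$ uniformly in $t$, with $J$ as in the table. Its memory is at most*

$$(1+\delta)\frac{p^2}\beta\Big(\mu(f)+\frac{3\theta}2\log\frac1{1-f_0}\Big)+O(pk\log^2p). \tag{13}$$

*Proof.* During block $j+3$, the codes from block $i+3$ have level $f_{i,j}$. After block $L+3$ the codes do not change. Lemma 1 and $Np=\theta p^2/\beta$ give the first term of (13), and the forward learners give the second. All other storage takes $O(k\log^2p)$ nats per task, which fits the allowance in Definition 2.

Fix a task. Condition on $U$ and on the whole run of its copy. These are independent of $a_t$, $z_t$ and the seed. Then $\mathbb E[u_t\mid a_t]=Fw_t$, and

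$$\sqrt m\,(u_t-Fw_t)=Fz_t+\sum_j\varphi_j\Pi_j(v_t^{(\varphi_j)}-v_t).$$

The sum has mean zero given $(a_t,z_t)$, so it is uncorrelated with $Fz_t$. Put $\chi=(p+m\|U\|^2)/(p-1)$, which is at least $1$ and at least $\mathbb E\|v_t\|^2/(p-1)$. For any vector $c$, Lemma 1 with $c_j=\Pi_jc$ gives

$$m\,\mathbb E\langle c,u_t-Fw_t\rangle^2\le\sum_j\big(\varphi_j^2+\chi\varphi_j(1-\varphi_j)\big)\|\Pi_jc\|^2\le\chi\,c^\top Fc.$$

Suppose $K\succeq(J/2)I$. The noise then contributes at most $\chi\operatorname{tr}(K^{-1})/m$ to the error. With $w_\perp=(I-\hat U\hat U^\top)w_t$, the bias is $\hat UK^{-1}\hat U^\top Fw_\perp-w_\perp$. Its two terms are orthogonal, $\|K^{-1}\hat U^\top F^{1/2}\|^2=\|K^{-1}\|$, and $F\preceq I$. So the conditional error is at most

$$\frac{\chi\|K^{-1}\|}\beta+(1+\|K^{-1}\|)\,\|U\|^2\,\|\hat U\hat U^\top-\bar U\bar U^\top\|^2. \tag{14}$$

By (G) and Theorem 1, with probability $1-O(p^{-3})$ we have $\|U^\top U-I\|=o(1)$ and (4) holds for $\ell=N,2N,\dots,LN$. On this event, $\bar U^\top\Pi_{\mathcal E_j}\bar U\succeq(1-o(1))q_jI$ for all $j\le L+1$. With $\varphi_{L+1}=0$, summation by parts gives

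$$F=\sum_{j=1}^{L+1}(\varphi_{j-1}-\varphi_j)\Pi_{\mathcal E_j},\qquad\text{so}\qquad\bar U^\top F\bar U\succeq(1-o(1))JI.$$

Now $J\ge q(\theta)$, and $\theta\beta\to\infty$ by (3), so $\beta J\to\infty$. For every unit vector $c$, the second part of (4) therefore gives

$$\|F^{1/2}\hat Uc\|\ge(1-o(1))\sqrt J-o(\beta^{-1/2})=(1-o(1))\sqrt J.$$

Thus $K\succeq(1-o(1))JI$, and (14) is at most $(1+o(1))/(\beta J)$.

Off this event, the conditional error is $O((1+\|U\|^2)/J)$ whichever output is used. By Cauchy–Schwarz this contributes $O(p^{-3/2}/J)=o(1/(\beta J))$.

Theorem 1 already accounts for rounding in the subspaces. Rounding and clipping the other numbers changes $u_t$ by $O(p^{-28})$ in $L^2$. The output amplifies this by at most $2/J=O(p)$, which is negligible. ∎

Theorems 2 and 3 describe the same trade-off, apart from a delay of three blocks. Since the blocks can be made short, the design of an optimal learner reduces to the choice of a schedule.

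## 6 Continual Learning of Related Tasks with Optimal Memory

We now pass to continuous time. Write $dq(\tau)=(1+\tau)^{-2}d\tau$.

**Definition 7.** A *continuous schedule* is a measurable function $D(s,\tau)\in(0,1]$ on $0<s\le\tau$. It gives the fraction of the task arriving at time $s$ that has been forgotten by time $\tau$. It is *$\rho$-efficient* if

$$\int_s^\infty D(s,\tau)\,dq(\tau)\le1-\rho\qquad\text{for all }s>0.$$

Its *cost* is $\sup_\tau\frac12\int_0^\tau\log(1/D(s,\tau))\,ds$.

**Definition 8.** For $\rho\in(0,1)$, put $s_0=\rho/(1-\rho)$. Let $h$ solve

$$h'(\tau)=-\frac{\tau\,e^{-h(\tau)/\tau}}{(1-\rho)(1+\tau)^2}\quad(0<\tau\le s_0),\qquad h(s_0)=0. \tag{15}$$

Define $\Phi(\rho)=h(0+)/2$.

When (15) is solved backwards from $s_0$, the solution stays non-negative and has bounded derivative. It therefore exists on all of $(0,s_0]$ and has a finite limit at $0$.

**Theorem 4.** *The least cost of a $\rho$-efficient continuous schedule is $\Phi(\rho)$. It is attained by a schedule $D^*(s,\tau)=b(s)\nu(\tau)$, where $b$ and $\nu$ are non-decreasing and equal to $1$ on $[s_0,\infty)$. The function $\Phi$ is continuous. With $\psi(\rho)=\log\frac1{1-\rho}-\rho$, it satisfies*

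$$\frac{\psi(\rho)}2\le\Phi(\rho)\le\frac{\psi(\rho)}{2(1-\rho)}. \tag{16}$$

*Proof.* Put $\lambda=1-\rho$. On $(0,s_0]$ define

$$\nu(\tau)=\exp\Big(-\int_\tau^{s_0}\frac{h(u)}{u^2}\,du\Big),\qquad b(\tau)=\frac{e^{-h(\tau)/\tau}}{\nu(\tau)},$$

and extend both by $1$. By (15),

$$(\log b)'=-\frac{h'}\tau=\frac{b\nu}{\lambda(1+\tau)^2}.$$

So both functions are non-decreasing, and $(1/b)'=-\nu/(\lambda(1+\tau)^2)$. Since $\int_{s_0}^\infty dq=\lambda$, integration gives

$$b(s)\int_s^\infty\nu\,dq=\lambda\qquad(s\le s_0). \tag{17}$$

In particular $\lambda\le b\le1$. Equation (17) is the efficiency condition for $s\le s_0$, and for $s>s_0$ the condition is automatic.

Let $g(\tau)=-\int_0^\tau\log D^*(s,\tau)\,ds$. For $\tau<s_0$,

$$g'(\tau)=-\log(b(\tau)\nu(\tau))-\tau\frac{\nu'(\tau)}{\nu(\tau)}=\frac h\tau-\frac h\tau=0.$$

The function $g$ is also constant beyond $s_0$. As $\tau\to0$,

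$$g(\tau)=h(\tau)+\tau\log b(\tau)-\int_0^\tau\log b(s)\,ds\ \longrightarrow\ 2\Phi(\rho).$$

Hence $g\equiv2\Phi(\rho)$, and $D^*$ has cost $\Phi(\rho)$.

Now let $D$ be $\rho$-efficient with cost $\mu$, and write $\bar\tau=\min(\tau,s_0)$. The inequality $x\ge1+\log x$ gives

$$\int_0^{\bar\tau}\frac{D(s,\tau)}{b(s)\nu(\tau)}\,ds\ge\bar\tau+2\Phi(\rho)-2\mu.$$

Integrate against $\nu(\tau)\,dq(\tau)$. By efficiency and (17), the left side becomes

$$\int_0^{s_0}\frac1{b(s)}\int_s^\infty D(s,\tau)\,dq(\tau)\,ds\le\int_0^{s_0}\frac\lambda{b(s)}\,ds=\int_0^\infty\bar\tau\,\nu(\tau)\,dq(\tau).$$

Therefore $\mu\ge\Phi(\rho)$.

The cost is convex in $D$, and the constraints are linear in $(D,\rho)$. So $\Phi$ is convex, and hence continuous, on $(0,1)$. Finally, $\int_0^{s_0}\tau\,dq=\psi(\rho)$ and $\int_0^{s_0}dq=\rho$. Integrating (15) and using $1-2\Phi/\tau\le e^{-h/\tau}\le1$ gives

$$\psi-2\rho\Phi\le2\lambda\Phi\le\psi,$$

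which is (16). ∎

We can now determine the memory cost of backward transfer.

**Theorem 5.** *For regular parameters,*

$$M^*(\epsilon)=(1+o(1))\,\frac{p^2k}m\,\Phi\Big(\frac k{m\epsilon}\Big).$$

*In particular, if also $m\epsilon/k\to\infty$, then*

$$M^*(\epsilon)=(1+o(1))\,\frac{p^2k^3}{4m^3\epsilon^2}.$$

*Memory within any fixed factor greater than $1$ of the optimum is achieved with polynomially many arithmetic operations.*

*Proof.* Choose $\bar\rho<1$ and a small $\delta>0$ such that $(1+\delta)\rho\le\bar\rho$ for large $p$. By Theorem 4, $\Phi(x)/x^2$ extends to a positive continuous function on $[0,\bar\rho]$, with value $1/4$ at $0$. Take

$$N=\lceil\delta\rho p/\beta\rceil,\qquad L=\Big\lceil\frac{1+\delta}{\delta(1-\bar\rho)}\Big\rceil.$$

Then $\theta=(1+o(1))\delta\rho$ and $q_L\ge(1+\delta)\rho$. Using $\beta=1/(\rho\epsilon)$, the conditions (1) imply (3) and

$$\frac kN=o(\rho),\qquad\Delta=o(\rho),\qquad(LN+p)\,k\log^3p=o(\rho^2p^2/\beta). \tag{18}$$

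Below, the constants in $O(\delta)$ depend only on $\bar\rho$.

*Lower bound.* Take a learner with memory $M$ and all errors at most $\epsilon$. Apply Theorem 2 with $M'=M+LNk\log^3p$. By (7) and (18), the resulting schedule satisfies

$$J_i(f)\ge\rho':=\rho\,(1-\sqrt{k/p})^2-\Delta=(1-o(1))\rho\qquad(i\le L).$$

Define a continuous schedule by

$$D(s,\tau)=\begin{cases}1-\rho,&s<\theta,\\ 1-f_{i,\min(L,\lfloor\tau/\theta\rfloor)},&i\theta\le s<(i+1)\theta,\ \ 1\le i\le L,\\ 1,&s\ge(L+1)\theta.\end{cases}$$

In the three cases, $\int_s^\infty D\,dq$ is at most $1-\rho$, $1-J_i(f)$ and $1-q_L$ respectively. So $D$ is $\rho'$-efficient. Its cost is at most $\mu(f)+\frac\theta2\log\frac1{1-\rho}$. Theorem 4 and (18) give

$$\Phi(\rho')\le(1+o(1))\frac{\beta M}{p^2}+(O(\delta)+o(1))\,\Phi(\rho).$$

Uniform continuity of $\Phi(x)/x^2$ gives $\Phi(\rho')/\Phi(\rho)\to1$. Letting $p\to\infty$ and then $\delta\to0$ proves the lower bound.

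*Upper bound.* Let $D^*$ be the optimal schedule for $\rho''=(1+\delta)\rho$. Put

$$f_{i,j}=1-D^*(i\theta,j\theta),\qquad f_0=\rho''.$$

Since $D^*$ is non-decreasing in $\tau$, this is a schedule and

$$1-J_i(f)\le\int_{i\theta}^\infty D^*(i\theta,\tau)\,dq(\tau)\le1-\rho''.$$

Since $D^*$ is non-decreasing in $s$, we have $\mu(f)\le\Phi(\rho'')$. Every task in Definition 6 has $J\ge\rho''$. By Theorem 3, all errors are at most $(1+o(1))\epsilon/(1+\delta)$, which is below $\epsilon$ for large $p$. By (13) and (18), the memory is at most

$$(1+O(\delta)+o(1))\,\frac{p^2}\beta\,\Phi((1+\delta)\rho).$$

Letting $p\to\infty$ and then $\delta\to0$, again using uniform continuity, proves the upper bound. For fixed $\delta$, the learner uses linear algebra and the polynomial-time code of Appendix B. ∎

The cubic dependence on $m$ has a simple origin. For small $\rho$, about $pk^2/(m^2\epsilon)$ tasks arrive before forward transfer is accurate enough, and each needs $pk/(4m\epsilon)$ nats on average. For example, let $k=1$, $m=\lceil p^{1/4}\rceil$, $\epsilon=p^{-1/8}$ and $n=\lceil p\log p\rceil$. The final model has about $p\log p$ weights, but learning it in one pass requires $(1+o(1))p^{3/2}/4$ nats.

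## 7 Discussion and Conclusion

Theorem 5 quantifies the suggestion of Benavides-Prado and Riddle (2022) that backward transfer needs more than finished task models. In this environment, the extra storage can exceed the size of the model by a polynomial factor. It does not grow with the length of the stream.

The optimal schedule also says what to store. At time $\tau$, the code of the task that arrived at time $s$ has length about $\frac p2\log\frac1{b(s)}+\frac p2\log\frac1{\nu(\tau)}$. Earlier tasks therefore receive more memory. Room for a new task is made by removing the same amount from every stored code, and after time $s_0$ the codes stop changing.

Sharing memory equally among all past tasks, as a reservoir buffer does, is much worse. Such a schedule of cost $\mu$ has $D\ge e^{-2\mu/\tau}$. For small $\mu$, its efficiency is at most $\int_0^\infty\min(1,2\mu/\tau)\,dq=O(\mu\log(1/\mu))$, whereas the optimum is $(2+o(1))\sqrt\mu$.

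The cost is invisible to average accuracy on a long stream. In Definition 6, take $L=1$, $f=0$ and a large constant $\theta$, and output $0$ on the first three blocks instead of encoding them. The average error is then at most $(1+1/\theta+o(1))k/m$, with memory $O(pk\log^2p)$. A learner can thus nearly match joint training on average while failing on its earliest tasks.

The exact law is proved for the Gaussian environment and squared error. For constant $\epsilon$, Corollary 2 gives a lower bound, but we have not determined the leading constant. Whether the same function $\Phi$ governs regression tasks or nonlinear representations remains open.

## Appendix A

*Proof of Corollary 1.* Store $\hat U^\top v_t/\sqrt m$ and output $\hat w_t=\hat U\hat U^\top v_t/\sqrt m$. Task $t$ is independent of $\hat U$ given $U$. Up to negligible rounding,

$$\mathrm{Er}_t=\frac km+\frac1k\,\mathbb E\|(I-\hat U\hat U^\top)U\|_F^2.$$

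By (G), Theorem 1 and Cauchy–Schwarz on the failure event, the second term is $o(1/\beta)+O(p^{-3/2})=o(k/m)$. ∎

*Proof of Corollary 2.* Apply Theorem 2 with $L=1$, $N=\lceil\sqrt{M/\beta}\rceil$ and $M'=M+Nk\log^3p$. The hypotheses give $2k\le N\le p$ and $N\le2\sqrt{M/\beta}$. Put $x=\sqrt{M\beta}/p$. Then

$$\theta\le2x,\qquad\frac kN\le\frac M{4pN}\le\frac x4,\qquad f_{1,1}\le\frac{2\mu(f)}\theta\le\frac{4M'}{Np}\le4x+\frac4\beta.$$

Since $J_1(f)\le\theta+f_{1,1}$, we get $J_1(f)+\Delta\le13x+5/\beta$. Also $(1-\sqrt{k/p})^2\ge1/4$. Substituting in (7) proves the claim. ∎

## Appendix B

*Proof of Lemma 1.* Put $\gamma^2=7\log p/(\delta p)$ and $\gamma_1=\gamma+1/p$.

*Dictionary.* The spherical cap $\{d:\langle d,x\rangle\ge\gamma_1\}$ projects onto a $(p-1)$-dimensional ball of radius $\sqrt{1-\gamma_1^2}$. The unit ball in $\mathbb R^p$ has at most twice the volume of the unit ball in $\mathbb R^{p-1}$. So the cap has normalised measure at least $(1-\gamma_1^2)^{p/2}/(2p)$.

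Let $\mathcal D$ consist of $\lceil p^3(1-\gamma_1^2)^{-p/2}\rceil$ independent uniform unit vectors. Take a $1/p$-net of the sphere with at most $(3p)^p$ points. The probability that $\mathcal D$ misses the cap of some net point is at most $(3p)^pe^{-p^2/2}=o(1)$. Fix a dictionary that misses none. Every unit vector $x$ then has some $d\in\mathcal D$ with $\langle d,x\rangle\ge\gamma$. Moreover, for large $p$,

$$\log|\mathcal D|=\frac{p\gamma^2}2+(3+o(1))\log p\le(1+\delta)\frac{p\gamma^2}2.$$

In particular, $|\mathcal D|$ is polynomial in $p$.

*Encoding.* Let the seed be a Haar-distributed orthogonal matrix $O$. Put $x=O^\top v/\|v\|$, $e_0=x$ and $R_i=(1-\gamma^2)^{i/2}$. At step $i$, emit a vector $d_i\in\mathcal D$ maximising $\langle d_i,e_i\rangle$, and set $e_{i+1}=e_i-\gamma R_id_i$. Then

$$\|e_{i+1}\|^2\le\|e_i\|^2-2\gamma^2R_i\|e_i\|+\gamma^2R_i^2.$$

The right side is convex in $\|e_i\|$. Since $\gamma^2\le1/2$, it is at most $R_{i+1}^2$ at both ends of $[0,R_i]$. By induction, $\|e_i\|\le R_i$ for all $i$.

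For level $\varphi$, keep the first $i=\lceil\gamma^{-2}\log\frac1{1-\varphi}\rceil$ symbols. They have the length claimed in part 1. They determine $\hat x=x-e_i$, which satisfies $\|x-\hat x\|^2\le1-\varphi$. So the angle between $x$ and $\hat x$ is acute, with squared sine at most $1-\varphi$. Define

$$v^{(\varphi)}=\|v\|\,O\hat x/\langle x,\hat x\rangle.$$

Then $v^{(\varphi)}-v$ is orthogonal to $v$ and has squared norm at most $\|v\|^2(1-\varphi)/\varphi$. In particular $\|v^{(\varphi)}\|\le\|v\|/\sqrt\varphi$, which completes part 1.

*Variance.* Put $\zeta_j=\varphi_j(v^{(\varphi_j)}-v)$, so that $\|\zeta_j\|^2\le\varphi_j(1-\varphi_j)\|v\|^2$. If $Q$ is orthogonal and fixes $v$, replacing $O$ by $QO$ leaves $x$ unchanged and sends every $\zeta_j$ to $Q\zeta_j$. The joint law of the $\zeta_j$ is therefore invariant under the orthogonal group of $v^\perp$. Hence

$$\mathbb E\zeta_j=0,\qquad\mathbb E\,\zeta_j\zeta_l^\top=\frac{\mathbb E\langle\zeta_j,\zeta_l\rangle}{p-1}\,\Pi_{v^\perp}.$$

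For mutually orthogonal $c_j$, it follows that

$$\mathbb E\Big(\sum_j\langle c_j,\zeta_j\rangle\Big)^2=\frac{\mathbb E\big\|\Pi_{v^\perp}\sum_jc_j\zeta_j^\top\big\|_F^2}{p-1}\le\frac{\sum_j\|c_j\|^2\,\mathbb E\|\zeta_j\|^2}{p-1}.$$

This proves part 2. ∎
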